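# The Price of a Time-Varying Aggregation Rule in Distributed Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online aggregative optimization with a time-varying aggregation rule, an agent evaluates its gradient before the current aggregate can reach it. We determine what this costs for smooth, strongly convex problems. Let $\zeta,\eta,\omega$ bound the per-round variation of the minimizer, of the gradients with respect to the aggregate, and of the aggregation rule. Let $d$ be the dimension of the aggregate. The known bound on the average dynamic regret is $O(\zeta^2+\eta^2+\omega^2)$. We prove that the minimax value has order $\zeta^2+\omega\min\{\omega,\eta\}$ for deterministic methods, and
$$\zeta^2+\min\big\{(\omega^d\zeta)^{2/(d+1)},\ ((\eta\omega)^d\zeta)^{2/(2d+1)}\big\}$$
for randomized ones. Two gradients per round suffice, and one suffices if $\eta\ge\omega$. We also determine the minimax static regret. For a planar aggregate and fixed $\omega>0$, it has order $T$ without randomization, $\sqrt T$ with one random query per round, and $\log^2T$ with any fixed larger number.

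## I. Introduction

In aggregative optimization, a network of agents minimizes a sum of private costs. Each cost depends on the agent's own decision and on an average of contributions from the whole team, such as the center of mass of a group of robots. The framework is due to Li, Xie and Hong [1]. Li, Yi and Xie [2] studied its online version for a fixed aggregation rule. They bounded the dynamic regret in terms of the variation of the minimizers and of the gradients.

Carnevale, Camisa and Notarstefano [3] allowed the aggregation rule itself to change. For strongly convex problems, their Projected Aggregative Tracking has dynamic regret $O(1+\sum_t(\zeta_t^2+\eta_t^2+\omega_t^2))$, where the three terms measure the variation of the minimizer, the gradients and the rule. This bound is linear in the horizon whenever the rule keeps moving, even if the minimizer stays still. We ask whether that loss is necessary.

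The question depends on how costs are accessed. The methods of [2], [3] evaluate one gradient of each local cost, during the round to which that cost belongs. Such access is natural when gradients are measured, as in feedback optimization [4]. Under a fixed rule, the agents can compute the aggregate of a planned decision in advance. Under a moving rule, an agent learns where it should have evaluated its gradient only after the round is over.

This obstacle differs from a feedback delay. For strongly convex costs, the static regret has order $\log T$ [5], [6], and it remains logarithmic under bounded delays [7] and in consensus optimization [8]. Centralized dynamic regret can be bounded by the squared path length of the minimizers [9]. Limits on the number of pending observations are studied in [10]. In all these settings the learner knows the point at which it needs a gradient. We know of no lower bound, and no static regret bound, that addresses a moving aggregation rule.

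We make two contributions. First, we find the minimax average dynamic regret as a function of the three variations. When $\eta$ and $\omega$ are comparable, the bound of [3] is optimal among deterministic methods. A method that guesses the aggregate at random does polynomially better, and its average regret vanishes with $\zeta$ even when $\eta$ and $\omega$ stay fixed. Second, we find the minimax static regret for every $d$ and every fixed number of queries. All rates are tight up to constant factors.

Several tools come from other areas. A gap between one and two queries is familiar for function values in bandit optimization [11], [12]. Our one-query estimator and bump perturbations are standard in nonparametric regression [13]. Our two-query estimator uses the classical representation of a function through its gradient and a Newtonian kernel. Its error rates are those of random matching [14], to which such kernels were applied in [15]. The lower bounds use the index problem [16], a decomposition into blocks as in [17], and the van Trees inequality [18].

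Section II describes the model and two algorithms. Section III states the results, and Section IV specializes them to planar robots. Proofs are in the Appendix.

*Notation:* Norms are Euclidean or induced. $P_X$ is the projection onto $X$, $e_j$ is a coordinate vector, and $\mathbb 1\{\cdot\}$ is an indicator. The vector $\mathbf 1s$ stacks $N$ copies of $s$. We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on the parameters $\mu,L,N,d,Q$ introduced below. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

## II. Problem Formulation and Algorithm Description

At rounds $t=1,2,\dots$, a network of $N\ge2$ agents faces the problem
$$\min_{x\in X_t}F_t(x):=\sum_{i=1}^Nf_{i,t}(x_i,\sigma_t(x)),\qquad \sigma_t(x):=\frac1N\sum_{i=1}^N\phi_{i,t}(x_i)\in\mathbb R^d.$$
Here $x_i\in\mathbb R^{n_i}$ and $X_t=\prod_iX_{i,t}\subseteq\mathbb R^n$. The communication graph is undirected and connected, with diameter $D$. In round $t$, agent $i$ takes three steps.

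1. It commits to a decision $x_{i,t}$.
2. It learns $\phi_{i,t}$ and $X_{i,t}$, selects at most $Q$ points of $\mathbb R^{n_i}\times\mathbb R^d$, and receives the exact gradient of $f_{i,t}$ at those points.
3. It exchanges messages with its neighbors.

There is no other access to $f_{i,t}$. Memory, computation and message size are unrestricted. The agents know the graph and the constants of the problem class. Randomized methods share a random seed, and the instance does not depend on that seed. Projected Aggregative Tracking is a deterministic method with $Q=1$.

Let $x_t$ stack the decisions, and let $x_t^\star$ minimize $F_t$ on $X_t$. The dynamic regret and, when $X_t\equiv X$, the static regret are
$$R_T:=\sum_{t=1}^T\big(F_t(x_t)-F_t(x_t^\star)\big),\qquad S_T:=\sum_{t=1}^TF_t(x_t)-\min_{x\in X}\sum_{t=1}^TF_t(x).$$
For $\mathbf s=(s_1,\dots,s_N)$, put $f_t(x,\mathbf s):=\sum_if_{i,t}(x_i,s_i)$, and let $\nabla_2f_t$ be its gradient in $\mathbf s$. Let $\phi_t$ stack the $\phi_{i,t}$. The variations introduced in [3] are
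$$\zeta_t:=\|x_{t+1}^\star-x_t^\star\|,\qquad \eta_t:=\sup_{x,\mathbf s}\|\nabla_2f_{t+1}(x,\mathbf s)-\nabla_2f_t(x,\mathbf s)\|,\qquad \omega_t:=\sup_x\|\phi_{t+1}(x)-\phi_t(x)\|.$$

Both of our algorithms average by sending partial sums up a shortest-path tree and the total back down. If each agent *submits* a vector in round $t$, everyone knows the mean at the start of round $t+\ell$, where $\ell:=2D$. Agent $i$ submits $\phi_{i,t}(x_{i,t})$ in every round. If $\omega_t\le\omega$ for all $t$, then
$$\|\sigma_t(x)-\sigma_{t-\ell}(x)\|\le r:=\ell\omega/\sqrt N.\tag{1}$$
Given estimates $(p_i,y_i)$ of the two blocks of $\nabla f_{i,t}(x_i,\sigma_t(x))$, the agents form
$$\hat g_i:=p_i+\nabla\phi_{i,t}(x_i)\,\frac1N\sum_{j=1}^Ny_j.\tag{2}$$
This linear map has norm at most $1+L$ if the $\phi_{i,t}$ are $L$-Lipschitz. It returns $\nabla F_t(x)$ when the estimates are exact.

The first algorithm holds its decision until a guess of the aggregate turns out to be accurate.

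> **Algorithm 1: Guess and Verify (agent $i$, integer parameter $m\ge1$).**
>
> Start from $x_i=0$. During an epoch beginning at round $t_0$, play the same $x_i$ and proceed as follows.
>
> 1. In each round $t\ge t_0+\ell$, split the cube $\sigma_{t-\ell}(x)+[-r,r]^d$ into $m^d$ equal cells, assigning boundary points by a fixed rule. Draw a cell uniformly with the shared seed, let $s_t$ be its center, and query $\nabla f_{i,t}(x_i,s_t)$. The round is a *hit* if the cell contains $\sigma_t(x)$.
> 2. The first hit $\tau$ is recognized at the start of round $\tau+\ell$. Stop guessing. In the *plain* variant, set $(p_i,y_i)=\nabla f_{i,\tau}(x_i,s_\tau)$. In the *corrected* variant, use two queries to add
> $$\nabla f_{i,\tau+\ell}(x_i,\sigma_\tau(x))-\nabla f_{i,\tau+\ell}(x_i,s_\tau)$$
> to this estimate. Submit $y_i$.
> 3. At the start of round $\tau+2\ell$, form (2) with $t=\tau$, set $x_i\leftarrow P_{X_{i,\tau}}[x_i-\hat g_i/L]$, and begin a new epoch.

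The second algorithm uses the queries of every round. It needs to estimate a vector function $G$ at a point $\bar u$, with $\|\bar u\|\le1/2$, from queries made before $\bar u$ is known. Let $U$ be uniform on the unit ball of $\mathbb R^d$, and let $J$ be independent and uniform on $\{1,\dots,d\}$. For $0<h\le1/2$, define
$$\hat G^{(1)}:=h^{-d}\,\mathbb 1\{\|U-\bar u\|\le h\}\,G(U),\tag{3}$$
$$\hat G^{(2)}:=2^d\,\mathbb 1\{\|U-\bar u\|\le\tfrac12\}\,G(U)-\mathcal K_J(U-\bar u)\,\frac{G(U+h^2e_J)-G(U)}{h^2}.\tag{4}$$
Here $\mathcal K_J$ is the $J$-th component of the vector field
$$\mathcal K(w):=w\,\big[\max\{\|w\|,h\}^{-d}-2^d\big]^+ .$$

> **Algorithm 2: Query and Reconstruct (agent $i$, bandwidths $h_t$).**
>
> Start from any point of $X$, and set $\hat g_t=0$ for $t\le\ell$. Update and play
> $$\tilde x_{i,t+1}=P_{X_i}\Big[\tilde x_{i,t}-\frac2{\mu t}\hat g_{i,t}\Big],\qquad x_{i,t}=\tilde x_{i,\max\{1,t-3\ell\}}.$$
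> In round $t$, also submit $\phi_{i,t}(x_{i,t+\ell})$. For $t>\ell$, obtain $\hat g_{i,t}$ as follows.
>
> 1. In round $t$, the forecast $c_t:=\sigma_{t-\ell}(x_t)$ is known. Put $G(u):=\nabla f_{i,t}(x_{i,t},c_t+2ru)$. Draw fresh $U,J$ and make the queries in (3) or (4) with $h=h_t$.
> 2. In round $t+\ell$, compute $\bar u=(\sigma_t(x_t)-c_t)/(2r)$, with $\bar u=0$ if $r=0$. Let $(p_i,y_i)$ be (3) or (4), and submit $y_i$.
> 3. At the start of round $t+2\ell$, form $\hat g_{i,t}$ by (2).
>
> The deterministic variant uses $(p_i,y_i)=G(0)$.

The schedule is causal, because $x_{t+\ell}$ uses only the $\hat g_j$ with $j<t-2\ell$. Both algorithms send $O(d)$ numbers per edge and round.

## III. Regret Analysis

### A. Assumptions and Problem Classes

Fix $0<\mu\le1/2$ and $L\ge2$. The following assumptions hold throughout.

**Assumption 1 (Convexity).** Each $X_{i,t}$ is nonempty, closed and convex. Each $F_t$ is $\mu$-strongly convex on $\mathbb R^n$.

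**Assumption 2 (Regularity).** The functions $f_{i,t}$ and $\phi_{i,t}$ are differentiable. The maps $\nabla F_t$, $\nabla f_{i,t}$ and $\phi_{i,t}$ are $L$-Lipschitz.

For affine rules, these are the assumptions of [3] up to the values of the constants. All our hard instances have affine rules.

Let $\zeta,\omega\in[0,1]$ and $\eta\ge0$. The class $\mathcal C_{\rm dyn}(\zeta,\eta,\omega)$ consists of the instances whose first minimizer has norm at most one and which satisfy, for all $t$,
$$\zeta_t\le\zeta,\qquad\eta_t\le\eta,\qquad\omega_t\le\omega,\qquad\nabla F_t(x_t^\star)=0 .$$
The last condition gives
$$\tfrac\mu2\Delta_t^2\le F_t(x_t)-F_t(x_t^\star)\le\tfrac L2\Delta_t^2,\qquad\Delta_t:=\|x_t-x_t^\star\|.\tag{5}$$
The analysis in [3] also uses the upper inequality. Our bound on the distances $\Delta_t$ in Lemma 2 does not need this condition.

The class $\mathcal C_{\rm st}(\omega)$ consists of the instances with a fixed, known set $X$, with $\omega_t\le\omega$, and with $\|\nabla f_{i,t}(x_i,\sigma_t(x))\|\le L$ for $x\in X$. It places no restriction on $\zeta_t$ or $\eta_t$.

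The minimax values are
$$\mathcal R:=\inf_{\text{methods}}\ \limsup_{T\to\infty}\ \sup_{\mathcal C_{\rm dyn}}\frac{\mathbb ER_T}{T},\qquad \mathcal S_T:=\inf_{\text{methods}}\ \sup_{\mathcal C_{\rm st}}\mathbb ES_T .$$
A superscript indicates whether the methods are deterministic or randomized.

### B. Preparatory Lemmas

The first two lemmas concern Algorithm 1.

**Lemma 1.** Suppose $\omega_t\le\omega$. At every update, $\|\hat g-\nabla F_\tau(x)\|\le\epsilon$, where $\epsilon^2\lesssim\omega^2/m^2$ in the plain variant. If also $\eta_t\le\eta$, the corrected variant has $\epsilon^2\lesssim\eta\omega/m$.

*Proof.* See Appendix A.

**Lemma 2.** In the setting of Lemma 1,
$$\sum_{t=1}^T\mathbb E\Delta_t^2\lesssim m^d\Delta_1^2+m^{2d}\sum_{t<T}\zeta_t^2+T\epsilon^2.$$

*Proof.* See Appendix B.

The next two concern Algorithm 2.

**Lemma 3.** Let $G$ be $\lambda$-Lipschitz on $\mathbb R^d$, with $\|G\|\le\Gamma$ on the unit ball. Both (3) and (4) satisfy $\|\mathbb E\hat G-G(\bar u)\|\lesssim\lambda h$. Moreover,
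$$\mathbb E\|\hat G^{(1)}\|^2\le\Gamma^2h^{-d},\qquad\mathbb E\|\hat G^{(2)}\|^2\lesssim\Gamma^2+\lambda^2\int_{h/2}^1s^{1-d}\,ds .$$

*Proof.* See Appendix C.

**Lemma 4.** Consider an instance of $\mathcal C_{\rm st}(\omega)$, and let $\mathbb E_t$ condition on the draws made before round $t$. Suppose that $\|\mathbb E_t\hat g_t-\nabla F_t(x_t)\|\le\epsilon_t$ and $\mathbb E\|\hat g_t\|^2\le\nu_t$, where $1\le\nu_1\le\nu_2\le\cdots$. Then
$$\mathbb ES_T\lesssim\sum_{t=1}^T\Big(\frac{\nu_t}t+\epsilon_t^2\Big).$$

*Proof.* See Appendix D.

The last lemma is a sequential form of the van Trees inequality [18].

**Lemma 5.** Let the scalar $W_0$ and all coordinates of the vectors $W_1,W_2,\dots$ be independent, with density $q(w)=\cos^2(\pi w/2)$ on $[-1,1]$. Let $Z$ be independent of them. Put $\theta=aW_0$, with $a>0$, and
$$O_t=W_t+\theta\kappa_t,$$
where $\kappa_t$ is a bounded function of $(Z,O_1,\dots,O_{t-1})$ and $\mathbb E\|\kappa_t\|^2\le I$. Then every real function $v_t$ of $(Z,O_1,\dots,O_{t-1})$ satisfies
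$$\mathbb E(v_t-\theta)^2\ge\frac1{\pi^2(a^{-2}+tI)} .$$

*Proof.* See Appendix E.

### C. Minimax Dynamic and Static Regret

**Theorem 1 (Dynamic regret).** Suppose that $Q\ge2$, or that $Q=1$ and $\eta\ge\omega$. Then
$$\mathcal R^{\rm det}\asymp\zeta^2+\omega\min\{\omega,\eta\},\tag{6}$$
$$\mathcal R^{\rm rand}\asymp\zeta^2+\min\Big\{(\omega^d\zeta)^{\frac2{d+1}},\ \big((\eta\omega)^d\zeta\big)^{\frac2{2d+1}}\Big\}.\tag{7}$$
The upper bounds are given by Algorithm 1. The lower bounds hold for all $Q\ge1$ and all $\eta$.

*Proof.* See Appendices F and G.

By (6), the bound $O(\zeta^2+\eta^2+\omega^2)$ of [3] cannot be improved deterministically when $\eta\asymp\omega$. The loss requires both kinds of variation: with two queries, it disappears when either $\eta$ or $\omega$ is zero. By (7), with randomization it also requires a moving minimizer. The following is a finite-horizon version of that fact.

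**Corollary 1.** Suppose that $\omega_t\le1$, $\nabla F_t(x_t^\star)=0$, $\Delta_1\le1$ and $\sum_{t<T}\zeta_t^2\le V$, where $1\le V\le T$. With one query per round and no assumption on $\eta_t$, Algorithm 1 achieves
$$\mathbb ER_T\lesssim T^{d/(d+1)}V^{1/(d+1)}.$$

*Proof.* Apply Lemma 2 and (5) to the plain variant with $m=\lceil(T/V)^{1/(2d+2)}\rceil$. $\square$

This is sublinear whenever $V=o(T)$. The bounds of [2], [3] are at least linear if $\eta_t$ stays bounded away from zero.

**Theorem 2 (Static regret).** Let $T\ge2$. For every $Q\ge1$,
$$\mathcal S_T^{\rm det}\asymp\log T+\omega^2T.$$
For randomized methods,
$$\mathcal S_T^{\rm rand}\asymp\log T+\begin{cases}(\omega^2T)^{d/(d+2)},&Q=1,\\ 0,&Q\ge2,\ d=1,\\ \omega^2\log^2T,&Q\ge2,\ d=2,\\ \omega^2T^{1-2/d},&Q\ge2,\ d\ge3.\end{cases}$$
Algorithm 2 attains these rates without knowing $T$.

*Proof.* See Appendices F and H.

**Remark 1 (Stronger access to the costs).** The lower bounds of Theorem 1 also hold if an agent may inspect all of $f_{i,t}$ during round $t$, but may keep or transmit only a $Q$-bit summary of it. Appendix G proves this version. Some restriction is necessary. If past costs could be stored and differentiated later, Lemmas 2 and 4 with exact delayed gradients would give the rates $\zeta^2$ and $\log T$.

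**Remark 2 (Faster communication).** All lower bounds persist if up to $D-1$ exchanges are allowed between the revelation of $\phi_t$ and the queries. It suffices to place the two special agents of Appendix F at distance $D$.

## IV. The Planar Surveillance Scenario

In the robotic example of [3], the aggregate is a weighted planar center of mass plus a moving offset. Our hard instances can be given the same form, with the offset observed by a single robot. For $d=2$ and $\eta=\omega=1$, the theorems give the following orders.

| Methods | Average dynamic regret | Static regret |
|---|---|---|
| Deterministic, any fixed $Q$ | $1$ | $T$ |
| Randomized, $Q=1$ | $\zeta^{2/3}$ | $\sqrt T$ |
| Randomized, any fixed $Q\ge2$ | $\zeta^{2/3}$ | $\log^2T$ |

The first row applies to Projected Aggregative Tracking with any tuning, so its worst-case static regret is at least linear. These rates concern the full class of smooth costs. The particular quadratic costs simulated in [3] have finitely many parameters and can be stored, which places them in the last case of Remark 1.

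## V. Conclusions

A moving aggregation rule forces agents to evaluate gradients before they know the relevant point. We determined the resulting dynamic and static regret. Deterministic methods pay a fixed amount per round, while randomized methods attain rates governed by the dimension of the aggregate.

Three matters are not settled here. The dynamic regret is not determined when $Q=1$ and $\eta$ is much smaller than $\omega$. We have not optimized the dependence on the network or on $L/\mu$. Finally, our algorithms use bounds on the variations for their tuning, which the method of [3] does not need.

## Appendix

### A. Proof of Lemma 1

Write $\sigma=\sigma_\tau(x)$, $s=s_\tau$ and $\delta=\|\mathbf 1\sigma-\mathbf 1s\|$. Since $\tau$ is a hit,
$$\delta\le\sqrt{Nd}\,r/m=\sqrt d\,\ell\omega/m.$$
By (2), it suffices to bound the error in the estimate of $\nabla f_\tau(x,\mathbf 1\sigma)$. In the plain variant this error is at most $L\delta$.

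In the corrected variant, the error is $\nabla E(x,\mathbf 1\sigma)-\nabla E(x,\mathbf 1s)$, where $E:=f_{\tau+\ell}-f_\tau$. The map $\nabla E$ is $2L$-Lipschitz, and $\|\nabla_2E\|\le\ell\eta$ everywhere. The second block of the error is therefore bounded by both $2L\delta$ and $2\ell\eta$. Its squared norm is at most $4L\ell\eta\delta$.

The first block is $\nabla\Phi(x)$, where $\Phi(x'):=E(x',\mathbf 1\sigma)-E(x',\mathbf 1s)$. We bound it as in Landau's inequality. On $\mathbb R^n$ we have $|\Phi|\le\ell\eta\delta$, and $\nabla\Phi$ is $4L$-Lipschitz. Hence
$$-\ell\eta\delta\le\Phi\Big(x-\frac{\nabla\Phi(x)}{4L}\Big)\le\Phi(x)-\frac{\|\nabla\Phi(x)\|^2}{8L}\le\ell\eta\delta-\frac{\|\nabla\Phi(x)\|^2}{8L}.$$
Thus $\|\nabla\Phi(x)\|^2\le16L\ell\eta\delta$. $\square$

### B. Proof of Lemma 2

Put $\chi:=1-\mu/L\in[3/4,1)$. The map $x\mapsto P_{X_\tau}[x-\nabla F_\tau(x)/L]$ is $\chi$-Lipschitz and fixes $x_\tau^\star$. If consecutive epochs begin at $t'$ and $t''$, the triangle inequality gives
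$$\Delta_{t''}\le\chi\Delta_{t'}+\sum_{t'\le j<t''}\zeta_j+\epsilon/L.$$
Within an epoch, $\Delta_{t+1}\le\Delta_t+\zeta_t$. Let $\#(j,t)$ count the epochs beginning in $(j,t]$. Unrolling these inequalities and using $\chi^{-1}\le2$, we get
$$\Delta_t\le\chi^{\#(1,t)}\Delta_1+2\sum_{j<t}\chi^{\#(j,t)}\zeta_j+\epsilon/\mu.\tag{8}$$

By (1), each guess is a hit with conditional probability $m^{-d}$. Put $\Lambda:=3\ell+m^d$, and condition on the draws before round $j$.

If the epoch containing $j$ has already had a hit, the next epoch begins by round $j+2\ell$. Otherwise, guessing is under way by round $j+\ell$, and $m^d$ guesses produce a hit with probability at least $1/2$. In both cases, an epoch begins in $(j,j+\Lambda]$ with conditional probability at least $1/2$.

This event is determined before round $j+\Lambda$. We can therefore iterate over consecutive windows to obtain
$$\big(\mathbb E\chi^{2\#(j,t)}\big)^{1/2}\le\alpha_{t-j},\qquad\alpha_k:=\Big(\frac{1+\chi^2}2\Big)^{\lfloor k/\Lambda\rfloor/2}.$$
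Here $\alpha_k\le1$ and $\sum_{k\ge0}\alpha_k\lesssim m^d$. Minkowski's inequality applied to (8) yields
$$(\mathbb E\Delta_t^2)^{1/2}\le\alpha_{t-1}\Delta_1+2\sum_{j<t}\alpha_{t-j}\zeta_j+\epsilon/\mu .$$
Square, sum over $t$, and apply Young's convolution inequality. $\square$

### C. Proof of Lemma 3

Let $\bar G_h$ be the mean of $G$ on the ball of radius $h$ about $\bar u$. This ball lies inside the unit ball, so $\mathbb E\hat G^{(1)}=\bar G_h$. Also, $\|\bar G_h-G(\bar u)\|\le\lambda h$. The indicator in (3) has mean $h^d$, which gives the first moment bound.

For (4), let $V_d$ be the volume of the unit ball, and define
$$G^j(u):=\int_0^1G(u+sh^2e_j)\,ds.$$
The difference quotient in (4) equals $\partial_JG^J(U)$, and $\|G^j-G\|\le\lambda h^2$.

The field $\mathcal K$ is Lipschitz and vanishes for $\|w\|\ge1/2$. Since $w\|w\|^{-d}$ has zero divergence away from the origin, almost everywhere
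$$\operatorname{div}\mathcal K(w)=d\,\big(h^{-d}\,\mathbb 1\{\|w\|<h\}-2^d\,\mathbb 1\{\|w\|<\tfrac12\}\big).$$
Integration by parts now gives
$$\begin{aligned}\mathbb E\hat G^{(2)}&=\bar G_{1/2}+\frac1{dV_d}\sum_j\int\partial_j\mathcal K_j(u-\bar u)\,G^j(u)\,du\\&=\bar G_h+\frac1{dV_d}\sum_j\int\partial_j\mathcal K_j(u-\bar u)\,\big(G^j(u)-G(u)\big)\,du .\end{aligned}$$
We have $|\partial_j\mathcal K_j(w)|\lesssim\max\{\|w\|,h\}^{-d}$, so $\int|\partial_j\mathcal K_j|\lesssim\log(1/h)$. The last sum therefore has norm $\lesssim\lambda h^2\log(1/h)\le\lambda h$. This proves the bias bound.

The difference quotient has norm at most $\lambda$. The second moment bound then follows from
$$\int\|\mathcal K\|^2\lesssim h^{2-d}+\int_h^{1/2}s^{1-d}\,ds\lesssim\int_{h/2}^1s^{1-d}\,ds.\qquad\square$$

### D. Proof of Lemma 4

Both $x_t$ and $\tilde x_t$ lie in $X$ and are determined by the draws before round $t$. They differ by at most $3\ell$ updates, each with step size $\lesssim1/t$. Thus $\delta_t:=\|x_t-\tilde x_t\|$ satisfies $\mathbb E\delta_t^2\lesssim\nu_t/t^2$. Since $\|\nabla F_t\|\lesssim1$ on $X$,
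$$\mathbb E[F_t(x_t)-F_t(\tilde x_t)]\lesssim\sqrt{\nu_t}/t\le\nu_t/t.$$

Let $x$ minimize $\sum_{t\le T}F_t$ on $X$. Strong convexity and Young's inequality give
$$F_t(\tilde x_t)-F_t(x)\le\langle\mathbb E_t\hat g_t,\tilde x_t-x\rangle-\frac\mu4\|\tilde x_t-x\|^2+\frac{(\epsilon_t+L\delta_t)^2}\mu .$$
Nonexpansiveness of the projection gives
$$\langle\hat g_t,\tilde x_t-x\rangle-\frac\mu4\|\tilde x_t-x\|^2\le\frac{\mu(t-1)}4\|\tilde x_t-x\|^2-\frac{\mu t}4\|\tilde x_{t+1}-x\|^2+\frac{\|\hat g_t\|^2}{\mu t}.$$
Take expectations and sum over $t$. The distance terms telescope to a nonpositive quantity. $\square$

### E. Proof of Lemma 5

We may clip $v_t$ to $[-a,a]$. Given $Z$, the joint density of $(\theta,O_1,\dots,O_{t-1})$ is
$$a^{-1}q(\theta/a)\prod_{j<t}\prod_kq(O_{k,j}-\theta\kappa_{k,j}),$$
where $k$ indexes coordinates. It is continuously differentiable in $\theta$ and vanishes at $\theta=\pm a$. Integration by parts in $\theta$ gives $\mathbb E[(v_t-\theta)\Sigma]=1$, where
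$$\Sigma:=\frac1a\frac{q'}q(W_0)-\sum_{j<t}\sum_k\kappa_{k,j}\frac{q'}q(W_{k,j}).$$
Each variable $(q'/q)(W)$ has mean zero and variance $\pi^2$. Since $\kappa_j$ is determined by $Z,W_0,\dots,W_{j-1}$, the summands are orthogonal. Thus $\mathbb E\Sigma^2\le\pi^2(a^{-2}+tI)$, and the Cauchy–Schwarz inequality concludes the proof. $\square$

### F. A Family of Hard Instances

Fix any matrices $B_i\in\mathbb R^{d\times n_i}$ of norm at most one, and put $\bar Bx:=N^{-1}\sum_iB_ix_i$. Let $v$ be the first coordinate of agent 1's variable, and let $e\in\mathbb R^n$ be the corresponding unit vector. Put $\rho:=\omega/(N\sqrt d)$. Consider
$$\phi_{i,t}(x_i)=B_ix_i+Nz_t\,\mathbb 1\{i=2\},\qquad f_{i,t}(x_i,s)=\tfrac12\|x_i\|^2+H_t(v,s-z_t)\,\mathbb 1\{i=1\},$$
where $z_0=0$ and $z_t-z_{t-1}\in[-\rho,\rho]^d$. Then $\omega_t\le\omega$ and
$$F_t(x)=\tfrac12\|x\|^2+H_t(v,\bar Bx).$$
The map $x\mapsto(v,\bar Bx)$ has norm at most $\sqrt2$. If $\|\nabla^2H_t\|\le1/4$, the eigenvalues of $\nabla^2F_t$ lie in $[1/2,3/2]$, and Assumptions 1 and 2 hold. We take $X_t=\mathbb R^n$ for dynamic regret and a product of unit balls for static regret.

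The order of steps within a round implies the following property.

**(P)** The decision $x_t$ and the round-$t$ queries of agent 1 are functions of the seed, of $z_1,\dots,z_{t-1}$, and of the answers that agent 1 received before round $t$.

Fix a smooth function $\psi$ on $\mathbb R\times\mathbb R^d$ that equals one on the ball of radius $1/2$ and vanishes outside the open unit ball. For $0<b\le h$, define the bump
$$\beta_{b,h}(v,w):=-v\,\psi(v/b,w/h).$$
It vanishes with all its derivatives when $\|w\|\ge h$. It equals $-v$ when $\|(v,w)\|\le b/2$.

Choose $c_0\in(0,1/4]$ so that the gradient and Hessian of $c_0v\psi(v,w)$ have norm at most $1/4$. By scaling, for $|\theta|\le c_0b$,
$$\|\theta\nabla^2\beta_{b,h}\|\le\frac14,\qquad\|\theta\nabla\beta_{b,h}\|\le\frac b4,\qquad\|\theta\nabla_w\beta_{b,h}\|\le\frac{b^2}{4h}.\tag{9}$$

Suppose that $\|\nabla^2H\|\le1/4$ and that $H=-\theta v$ on the ball of radius $b/2$, with $|\theta|\le c_0b$. Since $\sqrt2|\theta|<b/2$, the function $F(x)=\frac12\|x\|^2+H(v,\bar Bx)$ has zero gradient at $\theta e$. Hence
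$$F(x)-F(\theta e)\ge\tfrac14(v-\theta)^2.\tag{10}$$

### G. Proof of Theorem 1

*Upper bounds.* By Lemmas 1 and 2 and (5), the better of the two variants has asymptotic average regret
$$\lesssim m^{2d}\zeta^2+\min\{\omega^2/m^2,\ \eta\omega/m\}.\tag{11}$$
If $\eta\ge\omega$, the plain variant attains this minimum, so one query suffices. For $m=1$ the algorithm is deterministic, which gives the upper bound in (6).

For $\zeta>0$, put
$$k_*:=\min\big\{(\omega/\zeta)^{1/(d+1)},\ (\eta\omega/\zeta^2)^{1/(2d+1)}\big\}.$$
The right side of (7) equals $\zeta^2(1+k_*^{2d})$. With $m=\max\{1,\lceil k_*\rceil\}$, the second term in (11) is at most the first. This gives the upper bound in (7). For $\zeta=0$, let $m\to\infty$.

*The term $\zeta^2$.* Take $z_t=0$ and $H_t=-\theta_tv$, with independent uniform $\theta_t\in\{\pm\zeta/2\}$. The decision $x_t$ is independent of $\theta_t$, so each round has expected regret at least $\zeta^2/8$. From now on we may assume $\eta,\omega>0$.

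*A grid of bumps.* For an integer $k\ge1$, put
$$K=k^d,\qquad h=\rho/k,\qquad b=\min\{h,\sqrt{\eta h}\}.$$
Split $z_{t-1}+[-\rho,\rho]^d$ into $K$ cubes of half-side $h$, with centers $c_{j,t}$. Given signs $\xi_t\in\{\pm1\}^K$, an index $J_t$ and an amplitude $\theta_t\in[0,c_0b]$, set
$$z_t=c_{J_t,t},\qquad H_t(v,s-z_t)=\theta_t\sum_{j=1}^K\xi_{j,t}\,\beta_{b,h}(v,s-c_{j,t}).$$
The bumps do not overlap. By (9), $\|\nabla^2H_t\|\le1/4$ and $\eta_t\le b^2/(2h)\le\eta$. By Appendix F, the minimizer is $\theta_t\xi_{J_t,t}e$.

The amplitudes will be fixed in advance and known to the agents. Given $\xi_t$, the function $f_{1,t}$ does not depend on $J_t$. The answer to a query involves at most one sign. Agent 1's new information in round $t$ is therefore a summary $Y_t$ that is a function of $\xi_t$ and the past, and that takes at most $2^Q$ values given the past. We use nothing else about the queries, which justifies Remark 1.

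*Deterministic methods.* Take $k=Q+1$ and $\theta_t=c_0b$. We build two instances with the same history $(Y_t,J_t)_{t\ge1}$.

Suppose the histories agree before round $t$. Since $K>Q$, two different sign vectors produce the same $Y_t$. Let $J_t$ be a coordinate where they differ. Give the vector with $+1$ there to the first instance, and the other vector to the second.

The two instances have the constant minimizers $\pm c_0be$. By (P), they produce identical decisions. By (10), one of them has
$$R_T\ge Tc_0^2b^2/4\gtrsim T\omega\min\{\omega,\eta\}.\tag{12}$$
This completes the proof of (6).

*Randomized methods.* If $k_*<32Q$, the term $\zeta^2$ already gives (7), and the case $\zeta=0$ is trivial. Otherwise, take
$$k=\lfloor k_*\rfloor,\qquad n_0=\lfloor K/(32Q)\rfloor\ge1,\qquad a=\min\{c_0b,\ n_0\zeta\}.$$
Divide time into blocks of $2n_0$ rounds. At position $j=0,\dots,2n_0-1$ of a block, set $\theta_t=(a/n_0)\min\{j,2n_0-j\}$.

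Give each block an independent uniform sign $\varsigma$. In each round, draw $J_t$ uniformly, set $\xi_{J_t,t}=\varsigma$, and draw the other signs independently and uniformly. The minimizer is $\varsigma\theta_te$. It moves by at most $\zeta$ per round, including between blocks.

Condition on the seed and on everything before a given block. Let $\mathbb P_\varsigma$ be the law of the pairs $(Y_t,J_t)$ in that block. Let $\mathbb P_0$ be their law when $J_t$ and all the signs are instead independent and uniform.

Fix the history before round $t$. Relative to the uniform law, $(\xi_t,J_t)$ has density $1+\varsigma\xi_{J_t,t}$. Hence $(Y_t,J_t)$ has density $1+\varsigma\bar\xi_{J_t}(Y_t)$, where $\bar\xi_j(Y_t):=\mathbb E_0[\xi_{j,t}\mid Y_t]$. The conditional relative entropy is at most the chi-square divergence, which is
$$\frac1K\sum_j\mathbb E_0\,\bar\xi_j(Y_t)^2\le\frac2K\sum_j\mathrm{MI}(\xi_{j,t};Y_t)\le\frac2K\,\mathrm{MI}(\xi_t;Y_t)\le\frac{2Q\ln2}K .$$
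Here $\mathrm{MI}$ is mutual information under the uniform law. The three steps use Pinsker's inequality, independence of the signs, and the number of values of $Y_t$.

The chain rule gives $\mathrm{KL}(\mathbb P_\varsigma\|\mathbb P_0)\le4n_0Q\ln2/K<1/8$. By Pinsker's inequality, $\mathbb P_+$ and $\mathbb P_-$ are within total variation distance $1/2$ of each other.

Let $v_t$ be the $v$-coordinate of $x_t$. Using (P) and $(v-\theta)^2+(v+\theta)^2\ge2\theta^2$, we obtain
$$\mathbb E(v_t-\varsigma\theta_t)^2\ge\theta_t^2/2 .$$
The mean of $\theta_t$ over a block is $a/2$. By (10) and Jensen's inequality, the expected average regret of each block is at least $a^2/32$. Finally,
$$a^2\gtrsim\min\{\omega^2/k^2,\ \eta\omega/k,\ k^{2d}\zeta^2\}=k^{2d}\zeta^2\gtrsim k_*^{2d}\zeta^2,$$
where the equality uses $k\le k_*$. For each $T$, some instance has expected regret at least the mean over our random instances. This proves (7). $\square$

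### H. Proof of Theorem 2

*Upper bounds.* In Algorithm 2, (1) gives $\|\bar u\|\le1/2$. Lemma 3 applies with $\lambda=2rL\lesssim\omega$ and $\Gamma=L+3rL\lesssim1$. Through (2), its bounds pass to $\hat g_t$. The first $\ell$ rounds contribute a constant in Lemma 4. For later rounds we have the following bounds, up to constants.

| Estimator | $2h_t$ | $\epsilon_t^2$ | $\nu_t$ |
|---|---|---|---|
| $G(0)$ | not used | $\omega^2$ | $1$ |
| (3) | $\max\{1,\omega^2t\}^{-1/(d+2)}$ | $(\omega^2t)^{d/(d+2)}/t$ | $1+(\omega^2t)^{d/(d+2)}$ |
| (4), $d=1$ | $t^{-1}$ | $\omega^2t^{-2}$ | $1$ |
| (4), $d=2$ | $t^{-1/2}$ | $\omega^2t^{-1}$ | $1+\omega^2\log t$ |
| (4), $d\ge3$ | $t^{-1/d}$ | $\omega^2t^{-2/d}$ | $1+\omega^2t^{1-2/d}$ |

Summing in Lemma 4 gives all the upper bounds.

*The deterministic term $\omega^2T$.* Use the instances leading to (12), with $b=h$. By (9), they belong to $\mathcal C_{\rm st}(\omega)$. Their minimizers are constant and lie in $X$, so $S_T=R_T\gtrsim\omega^2T$ for one of them.

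*Reduction to estimation.* The remaining bounds hold for randomized methods, and hence also for deterministic ones. Draw the increments of $z_t$ independently and uniformly from $[-\rho,\rho]^d$. If $\rho>0$, property (P) gives
$$\mathbb P\big(\text{agent 1 queries, in round }t,\text{ some }s\text{ with }\|s-z_t\|<h\big)\le Q(h/\rho)^d.\tag{13}$$

Draw $\theta$ and $W_t$ as in Lemma 5, and let $Z$ consist of the seed and the path $(z_t)$. Each construction below has three properties:

- $H_t$ depends only on $(\theta,W_t)$.
- $\mathbb E[H_t\mid\theta]$ satisfies the hypotheses of (10).
- The answers in round $t$ are determined by the queries, $z_t$ and $O_t=W_t+\theta\kappa_t$, where $\kappa_t$ depends only on the queries and $z_t$.

By induction, $x_t$ and $\kappa_t$ are functions of $(Z,O_1,\dots,O_{t-1})$, and $W_t$ is independent of $(\theta,x_t)$. Compare the decisions with the fixed point $\theta e\in X$. Applying (10) to $\mathbb E[F_t\mid\theta]$ and then Lemma 5, we get
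$$\mathbb ES_T\ge\frac14\sum_{t=1}^T\mathbb E(v_t-\theta)^2\gtrsim\sum_{t=1}^T\frac1{a^{-2}+tI}.\tag{14}$$

*Nested bumps.* Choose an integer $M\ge1$ and a radius $b_1\in(0,1]$. Put $b_k=2^{1-k}b_1$ and $a=c_0b_M/2$. Define
$$H_t=\sum_{k=1}^MA_{k,t}\,\beta_{b_k,b_k},\qquad A_{k,t}=\frac\theta M+\frac{c_0b_k}2W_{k,t}.$$
Then $|A_{k,t}|\le c_0b_k$. The Hessian of the $k$-th bump vanishes outside the annulus $b_k/2<\|(v,w)\|<b_k$. These annuli are disjoint, so (9) gives $\|\nabla^2H_t\|\le1/4$ for every $M$.

Also, $\|\nabla H_t\|\le\sum_kb_k/4\le1/2$. The instance therefore belongs to $\mathcal C_{\rm st}(\omega)$. On the ball of radius $b_M/2$ we have $\mathbb E[H_t\mid\theta]=-\theta v$.

Say that level $k$ is *reached* in round $t$ if some query of agent 1 has $\|s-z_t\|<b_k$. Set $\kappa_{k,t}=2/(c_0Mb_k)$ for reached levels, and $\kappa_{k,t}=0$ otherwise. A reached level has $A_{k,t}=c_0b_kO_{k,t}/2$, and the other levels do not affect the answers. The three properties above thus hold.

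With $M=1$ and $b_1=1$, we have $a\asymp1$ and $I\lesssim1$. Then (14) gives the term $\log T$, for every $\omega\ge0$.

For $\omega>0$, (13) allows
$$I\lesssim\frac1{M^2\rho^d}\sum_{k=1}^Mb_k^{d-2}.$$

If $d\ge3$, take $M=1$ and $b_1=\rho T^{-1/d}$. Then $a^{-2}+TI\lesssim b_1^{-2}$, and (14) gives
$$\mathbb ES_T\gtrsim Tb_1^2\asymp\omega^2T^{1-2/d}.$$

If $d=2$, take $b_1=\rho$ and $M=\lceil\frac14\log_2T\rceil$. Then $I\lesssim1/(M\rho^2)$ and $a^{-2}\lesssim\sqrt T/\rho^2$. Hence
$$\mathbb ES_T\gtrsim\rho^2M\sum_{t=1}^T\frac1{M\sqrt T+t}\gtrsim\omega^2\log^2T .$$

*One query.* If $\rho^2T<1$, the term $\log T$ suffices. Otherwise, put $h=\rho(\rho^2T)^{-1/(d+2)}\le1$ and $a=c_0h$. With $W_t\in\mathbb R^{1+d}$, define
$$H_t(v,w)=\theta\beta_{h,h}(v,w)+\frac{\langle W_t,(v,w)\rangle}{2\sqrt{d+1}} .$$
By (9), $\|\nabla^2H_t\|\le1/4$ and $\|\nabla H_t\|\le3/4$, so the instance belongs to $\mathcal C_{\rm st}(\omega)$. Also, $\mathbb E[H_t\mid\theta]=\theta\beta_{h,h}$.

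If the single query has coordinates $(v,s)$, set $\kappa_t=2\sqrt{d+1}\,\nabla\beta_{h,h}(v,s-z_t)$. At that point $\nabla H_t=O_t/(2\sqrt{d+1})$, so the three properties hold again.

By (9) and (13), we may take $I\lesssim(h/\rho)^d=1/(Th^2)$. Then (14) gives
$$\mathbb ES_T\gtrsim Th^2\asymp(\omega^2T)^{d/(d+2)}.$$
In each case of the theorem, the larger of the two relevant lower bounds is at least half their sum. $\square$
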